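# Lower bounds for deterministic semidefinite programming algorithms that solve many Newton systems in parallel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic algorithms for semidefinite programming that learn about the constraints only by solving Newton systems, $q$ of them per round. Each system may have its own scaling matrix and right-hand side, the iterates need not follow any path, and all other computation is free. Suppose the matrices have order $n$, there are $m\le n(n+1)/4$ constraints, and a central point is given. We prove that the worst-case number $k$ of rounds needed to reduce the duality gap by a factor $2^{-L}$, $L\ge1$, satisfies

$$k+1=\Omega\left(\min\left\{\sqrt n\,L,\ \Big(\frac{n^2L^2}{q\log^2n}\Big)^{1/3},\ \frac mq,\ \frac{n^2}{q\log^2n}\right\}\right).$$

For $m\le n/\log^2n$, the optimal number of rounds is therefore of order $1+\min\{\sqrt nL,\,m/q\}$ for all $q$ and $L$. For larger $m$, the short-step method with one system per round is optimal, up to a constant factor, even among methods with $\sqrt n/(L\log^2n)$ systems per round. The proof applies the Borsuk–Ulam theorem to matrices that are close to having low rank. General randomized algorithms are not covered.

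*Keywords:* Semidefinite programming; Interior-point methods; Search directions; Parallel complexity; Lower bounds

## 1. Introduction

Nesterov and Nemirovskii [21] showed that interior-point methods solve a semidefinite programming (SDP) problem of order $n$ in $O(\sqrt nL)$ iterations. Primal-dual methods must also choose a linearization of the equation $XS=\mu I$. Well-known choices are due to Alizadeh et al. [1], Helmberg et al. [8], Kojima et al. [10], Monteiro [16] and Nesterov and Todd [22]. Zhang [28] gave a common framework with a scaling matrix $P$ as parameter.

Monteiro and Zhang [18] analyzed long-step methods in which $P$ may be chosen afresh at each iterate from a "commutative class". They obtained an $O(\sqrt{\kappa_\infty}\,nL)$ bound, which is smallest for the Nesterov–Todd scaling. The bound $O(\sqrt nL)$ was then established for short-step methods with any scaling by Monteiro [17], and in a wide neighborhood with the Nesterov–Todd scaling by Li and Terlaky [14].

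These comparisons are between upper bounds. They do not tell us how much the freedom to choose a scaling can be worth. An algorithm need not even choose. It could compute the directions for many scalings, centering parameters and trial points at once, and then search the span of everything computed so far.

The published lower bounds known to us do not apply to such an algorithm. Those of Todd and Ye [25], Deza et al. [6] and Allamigeon et al. [2,3] restrict the form of the steps or the region containing the iterates. Closer in method are the resisting oracles of Nemirovski and Yudin [20], the lower bounds for parallel first-order methods of Nemirovski [19], and the recent bounds for matrix-vector oracles in [7,23]. The oracles there evaluate a function or a product; they do not solve a linear system chosen by the algorithm.

We prove the bound stated in the abstract for all deterministic algorithms that access the constraints through Newton systems. A bound for sequential algorithms would lose a factor $q$ when applied to $q$ systems per round. Ours loses nothing until the total number of systems reaches the order of $\min\{m,n/\log^2n\}$. In particular, for $m\le n/\log^2n$, one of two simple strategies is always optimal up to a constant factor: run the short-step method, or read all the constraint matrices. When $m$ is of order $n^2$, halving the gap takes polynomially many rounds even if $q=n^{2-\delta}$ for a fixed $\delta>0$.

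The proof exploits the following asymmetry. In each round the adversary adds one constraint, which contains a perturbation $D$. Whatever the $q$ systems are, it can answer them inside spaces spanned by fixed matrices and linear images of $D$. The adversary also needs a matrix $G$ that dominates both $D$ and $-D$, up to a small error, and that no answer detects. We let $D$ and $G$ be the odd and even parts of a map defined on a sphere. The conditions on $G$ then become odd equations, which the Borsuk–Ulam theorem solves simultaneously.

Section 2 describes the problem and the oracle. Section 3 defines the methods, states the key result, Theorem 3.1, and derives its consequences. Section 4 proves Theorem 3.1. Section 5 contains two complements, and Section 6 discusses the scope of the results.

### 1.1. Notation and terminology

We write $\mathcal S^n$ for the space of real symmetric matrices of order $n\ge2$, and $N=n(n+1)/2$ for its dimension. It carries the inner product $X\cdot S=\operatorname{tr}XS$ and the semidefinite order $\succeq$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\otimes$ is the Kronecker product. A matrix $Z\in\mathcal S^n$ is *supported* on a subspace of $\mathbb R^n$ if its range lies in that subspace. The unit sphere of $\mathbb R^{j+1}$ is $\mathbb S^j$. Logarithms are natural. The constants $c_i$, and those implied by $O$, $\Omega$ and $\Theta$, are absolute.

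## 2. The SDP problem and the Newton oracle

Given $A_1,\dots,A_m\in\mathcal S^n$, let $\mathcal AX=(A_i\cdot X)_{i=1}^m$, so that $\mathcal A^*y=\sum_iy_iA_i$. We consider the pair

$$\min\{C\cdot X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}. \tag{2.1}$$

Let $\mathcal C(n,m)$ be the class of instances in which

$$A_1,\dots,A_m\ \text{are orthonormal},\qquad C=I,\qquad b=\mathcal AI.$$

For these instances $(X,S,y)=(I,I,0)$ is on the central path and has duality gap $n$. The primal and dual optimal values coincide and are attained. The primal objective is $\operatorname{tr}X$, and the dual objective at a feasible point is $n-\operatorname{tr}S$. Restricting the instances in this way only strengthens a lower bound.

**Assumption 2.1.** Throughout, $1\le m\le N/2$ and $L\ge1$.

A *query* consists of linear maps $\mathcal E,\mathcal F:\mathcal S^n\to\mathcal S^n$, matrices $R,R_d\in\mathcal S^n$ and a vector $r\in\mathbb R^m$. An *admissible answer* is a nonzero solution $(\Delta X,\Delta S,\Delta y,\tau)$, with $\tau\in\{0,1\}$, of

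$$\mathcal E\Delta X+\mathcal F\Delta S=\tau R,\qquad \mathcal A^*\Delta y+\Delta S=\tau R_d,\qquad \mathcal A\Delta X=\tau r. \tag{2.2}$$

One exists because there is one more unknown than there are equations. If the system in $(\Delta X,\Delta S,\Delta y)$ is nonsingular, the only admissible answer is its solution with $\tau=1$. The variable $\tau$ serves only to give a meaning to singular queries.

The Monteiro–Zhang direction at $(X,S)$ with scaling $P$ corresponds to

$$\mathcal E=H_P(\,\cdot\;S),\qquad \mathcal F=H_P(X\;\cdot\,),\qquad H_P(M)=\tfrac12\big[PMP^{-1}+(PMP^{-1})^T\big].$$

We impose no commutativity or monotonicity condition on a query.

The oracle also provides products with the constraint operator. Let $\mathcal E$ and $\mathcal F$ be the identity, and let $R_d=0$. Then $r=0$ gives $\Delta y=-\mathcal AR$, while $R=0$ gives $\Delta X=\mathcal A^*r$. In particular, one query reveals any chosen $A_i$.

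## 3. The methods and main results

A *$(k,q)$-method* is a deterministic procedure of the following form.

> The input is $n$, $m$ and $b$.
>
> **Repeat** $k$ times:
> (1) Choose $q$ queries as a function of the input and all earlier answers.
> (2) Receive an admissible answer to each of them.
>
> **Return** a triple $(X,S,y)$ that is a function of the input and all the answers.

These functions are arbitrary. The long-step algorithm of [18], with any deterministic rule that selects $P$ from the iterates, is such a method with $q=1$. Predictor-corrector schemes use a fixed number of rounds per iteration. Trying $q$ scalings and optimizing over all the resulting directions uses one round.

The key result says that such a method cannot even estimate the optimal value quickly.

**Theorem 3.1.** *There are constants $c_1,c_2>0$ with the following property. Let $k\ge0$ and $q\ge1$, and suppose that*

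$$K:=(k+1)q\le c_1\min\{m,\ n^2/\log^2n\}. \tag{3.1}$$

*For every $(k,q)$-method there are two instances in $\mathcal C(n,m)$ with the same $b$, and a run of the method whose answers are admissible for both, such that the two optimal values differ by at least*

$$\frac34\,n\,\exp\left(-c_2\,(k+1)\,\frac{\sqrt{n+K\log^2n}}{n}\right). \tag{3.2}$$

The proof occupies Section 4. To draw the consequences, say that a method *succeeds* on an instance if, for all admissible answers, it returns a feasible triple with $X\cdot S\le2^{-L}n$. Let $k^*=k^*(n,m,q,L)$ be the least $k$ for which some $(k,q)$-method succeeds on all of $\mathcal C(n,m)$.

The short-step methods of [10,16] start at a central point and solve one nonsingular system per iteration. Alternatively, a method can read the matrices $A_i$ and then solve the problem without the oracle. Hence

$$k^*\le\min\{O(\sqrt nL),\ \lceil m/q\rceil\}. \tag{3.3}$$

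**Theorem 3.2.** *Under Assumption 2.1, for every $q\ge1$,*

$$k^*+1=\Omega\left(\min\left\{\sqrt n\,L,\ \Big(\frac{n^2L^2}{q\log^2n}\Big)^{1/3},\ \frac mq,\ \frac{n^2}{q\log^2n}\right\}\right). \tag{3.4}$$

**Proof.** Let $k=k^*$. If (3.1) fails, then $k+1$ exceeds $c_1$ times one of the last two terms.

Otherwise, apply Theorem 3.1 to a successful method. It returns the same triple for both instances, so both optimal values lie in $[b^Ty,\operatorname{tr}X]$. This interval has length $X\cdot S\le2^{-L}n$. Comparison with (3.2) gives

$$c_2(k+1)\frac{\sqrt{n+K\log^2n}}{n}\ \ge\ L\log2-\log\tfrac43\ \ge\ L\log\tfrac32 .$$

If $K\log^2n\le n$, this gives $k+1=\Omega(\sqrt nL)$. If not, it gives $(k+1)^3q\log^2n=\Omega(n^2L^2)$. □

**Corollary 3.1.** *Under Assumption 2.1, the following hold.*

(a) *If $m\le n/\log^2n$, then $k^*+1=\Theta(1+\min\{\sqrt nL,\ m/q\})$ for all $q$ and $L$.*

(b) *If $m\ge n/\log^2n$ and $qL\le\sqrt n/\log^2n$, then $k^*+1=\Theta(\sqrt nL)$.*

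(c) *If $q\le n^2/\log^2n\le m$, then $k^*+1=\Omega\big(\min\{\sqrt n,\ (n^2/(q\log^2n))^{1/3}\}\big)$ already for $L=1$.*

(d) *If $q=1$ and $\sqrt n/\log^2n\le L\le n^2/\log^2n\le m$, then $k^*+1=\Omega\big((nL/\log n)^{2/3}\big)$.*

**Proof.** Write $t_1,\dots,t_4$ for the terms in (3.4). Then $t_2=(t_1^2\cdot n/(q\log^2n))^{1/3}$. In case (a), this gives $t_2\ge\min\{t_1,t_3\}$, and also $t_4\ge t_3$. In case (b) the smallest term is $t_1$. Both cases are completed by (3.3). In case (c), $t_3\ge t_4\ge t_2=t_4^{1/3}$. In case (d) the smallest term is $t_2$. □

Thus, in the range of (b), no deterministic choice or combination of scalings improves on the short-step bound by more than a constant factor. Part (c) has no counterpart for linear programs with $n$ variables. They have at most $n$ independent constraints, so one round suffices when $q=n$.

## 4. Technical results and the proof of Theorem 3.1

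We use four standard facts.

**(F1)** [26, Theorem 4.1.1] Let $\Gamma=\sum_a\gamma_aB_a$, where the $B_a$ are fixed $d_1\times d_2$ matrices and the $\gamma_a$ are independent standard Gaussians. Then $\mathbb E\|\Gamma\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max\{\|\mathbb E\,\Gamma\Gamma^T\|,\|\mathbb E\,\Gamma^T\Gamma\|\}$.

**(F2)** [11, Section 2.1] If a closed set has standard Gaussian measure at least $1/2$, then the points at distance more than $t$ from it have measure at most $e^{-t^2/2}$.

**(F3)** [27, Theorem 7.3.1 and Corollary 4.2.13] A $p\times\rho$ standard Gaussian matrix has expected operator norm at most $\sqrt p+\sqrt\rho$. For $0<\eta\le1$, the sphere $\mathbb S^j$ has an $\eta$-net with at most $(3/\eta)^{j+1}$ points.

**(F4)** (Borsuk–Ulam; see [15].) Every odd continuous map $\mathbb S^j\to\mathbb R^j$ has a zero.

The first two lemmas correct a random low-rank matrix so that it satisfies prescribed linear equations. The weight $Q$ below is a regularized matrix version of Lewis's change of density [13]; related weights underlie the barriers of [12,24]. Gaussian approximate solutions of quadratic systems appear in Barvinok [4], and bounds on a sum of squares of constraint matrices appear in Barvinok and Rudelson [5].

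**Lemma 4.1.** *Let $\mathcal V\subset\mathcal S^n$ be a subspace of dimension $d\ge1$, and let $\beta=d/n$. There are a subspace $\mathcal T\subset\mathbb R^n$ of dimension at least $n/2$ and matrices $F_i,H_i\in\mathcal S^n$, $i=1,\dots,d$, with each $F_i$ supported on $\mathcal T$, such that:*

(i) *the map $\Psi Z=\sum_i(F_i\cdot Z)H_i$ satisfies $Z-\Psi Z\in\mathcal V^\perp$ for every $Z$ supported on $\mathcal T$;*

(ii) *$\sum_iH_i^2\preceq\beta I$ and $\sum_iF_i^2\preceq48\beta I$;*

(iii) *the Gram matrix $(F_i\cdot F_l)_{i,l}$ has norm at most $16$.*

**Proof.** For $Q\succ0$, take an orthonormal basis $\hat B_1,\dots,\hat B_d$ of $Q^{1/2}\mathcal VQ^{1/2}$ and set $\Lambda(Q)=\sum_i\hat B_i^2$. This matrix does not depend on the basis. It is continuous in $Q$, positive semidefinite, and has trace $d$. Therefore $Q\mapsto(I+\Lambda(Q)/\beta)^{-1}$ maps the compact convex set $\{Q: I/(n+1)\preceq Q\preceq I\}$ into itself. Brouwer's theorem gives a fixed point $Q$, for which

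$$\Lambda:=\Lambda(Q)=\beta(Q^{-1}-I),\qquad \operatorname{tr}Q^{-1}=2n.$$

Let $\mathcal T$ be spanned by the eigenvectors of $Q^{-1}$ with eigenvalue at most $4$. Then $\dim\mathcal T\ge n/2$. Let $\Pi$ be the orthogonal projector onto $\mathcal T$. The matrix $T=\Pi Q^{-1/2}$ is symmetric and $\|T\|\le2$. Define

$$F_i=T\hat B_iT,\qquad H_i=Q^{1/2}\hat B_iQ^{1/2}.$$

The matrices $B_i=Q^{-1/2}\hat B_iQ^{-1/2}$ form a basis of $\mathcal V$. We have $B_i\cdot H_l=\delta_{il}$, and $B_i\cdot Z=F_i\cdot Z$ when $Z$ is supported on $\mathcal T$. This proves (i).

Since $Q\preceq I$, $T^2\preceq4I$ and $\Pi\Lambda\Pi\preceq3\beta I$,

$$\sum_iH_i^2\preceq Q^{1/2}\Lambda Q^{1/2}=\beta(I-Q),\qquad \sum_iF_i^2\preceq4T\Lambda T\preceq48\beta I.$$

This proves (ii). Finally, $\|\sum_ia_iF_i\|_F\le4\|a\|$ for every $a\in\mathbb R^d$, which gives (iii). □

**Lemma 4.2.** *In the setting of Lemma 4.1, let $1\le\rho\le n$, and let $V$ be an $n\times\rho$ matrix whose columns are independent standard Gaussian vectors in $\mathcal T$. With $\Pi$ the projector onto $\mathcal T$,*

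$$\mathbb E\big\|\Psi(VV^T/\rho-\Pi)\big\|=O\Big(\big(\sqrt{\beta/\rho}+\beta/\rho\big)\log n\Big).$$

**Proof.** Let $V'$ be an independent copy of $V$. By Jensen's inequality, the left-hand side is at most $\rho^{-1}\mathbb E\|\Psi(VV^T-V'V'^T)\|$. The matrices $G=(V+V')/\sqrt2$ and $G'=(V-V')/\sqrt2$ are independent copies of $V$, and $VV^T-V'V'^T=GG'^T+G'G^T$.

Put $\tilde F_i=I_\rho\otimes F_i$. Since $F_i$ is supported on $\mathcal T$, the matrix $\Psi(VV^T-V'V'^T)$ has the distribution of $2\Gamma$, where

$$\Gamma=\sum_i(g^T\tilde F_ig')H_i$$

and $g,g'$ are independent standard Gaussian vectors in $\mathbb R^{n\rho}$.

Given $g'$, we have $\mathbb E_g\Gamma^2=\Xi^T\Xi$, where $\Xi=\sum_i(\tilde F_ig')\otimes H_i$. By (F1), $\mathbb E\|\Gamma\|\le\sqrt{2\log2n}\;\mathbb E\|\Xi\|$. The $n^2\rho\times n$ matrix $\Xi$ is a Gaussian series in $g'$, and Lemma 4.1 gives

$$\mathbb E\,\Xi^T\Xi=\rho\sum_{i,l}(F_i\cdot F_l)H_iH_l\preceq16\rho\beta I,$$

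$$\|\mathbb E\,\Xi\Xi^T\|=\Big\|\sum_i\tilde F_i\otimes H_i\Big\|^2\le\Big\|\sum_iF_i^2\Big\|\,\Big\|\sum_iH_i^2\Big\|\le48\beta^2.$$

The inequality in the second line is the operator Cauchy–Schwarz inequality for $\sum_i(\tilde F_i\otimes I)(I\otimes H_i)$. Applying (F1) again gives $\mathbb E\|\Xi\|=O((\sqrt{\rho\beta}+\beta)\sqrt{\log n})$, and the lemma follows. □

The next result is the geometric core of the argument. The Borsuk–Ulam theorem is a classical tool for lower bounds on widths. Here it produces two distant, nearly orthogonal matrices that also satisfy prescribed quadratic equations.

**Proposition 4.1.** *There is a constant $c_0\in(0,2^{-12}]$ with the following property. Let $\mathcal V\subset\mathcal S^n$ be a subspace of dimension $d\ge1$. Let $M_1,\dots,M_j:\mathcal S^n\to\mathcal S^n$ be linear maps, $j\ge1$, and let $\rho$ be an integer with*

$$1\le\rho\le c_0n,\qquad (d+j)\log^2n\le c_0n\rho. \tag{4.1}$$

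*Then there are $Y_+,Y_-\in\mathcal V^\perp$ such that:*

(i) *$Y_\pm\succeq-2I$;*

(ii) *$(Y_++Y_-)\cdot M_i(Y_+-Y_-)=0$ for $i=1,\dots,j$;*

(iii) *$\|Y_+-Y_-\|_F\ge n/(8\sqrt\rho)$;*

(iv) *$Y_+\cdot Y_-\le O(n+nj\rho^{-2}\log n)$.*

**Proof.** The implied constants below do not depend on $c_0$, which we take sufficiently small. Note that (4.1) forces $n\ge1/c_0$.

Apply Lemma 4.1 and put $p=\dim\mathcal T$. Identify $\mathcal T^\rho$ with the $n\times\rho$ matrices whose columns lie in $\mathcal T$. For $V\in\mathcal T^\rho$, define

$$Y[V]=(VV^T/\rho-\Pi)-\Psi(VV^T/\rho-\Pi)\in\mathcal V^\perp.$$

*Step 1: good pairs.* Let $\mathcal G$ be the closed set of pairs $(V,V')\in\mathcal T^\rho\times\mathcal T^\rho$ for which $\|V^TV'\|_F^2\le20n\rho^2$ and both $V$ and $V'$ satisfy

$$\|\Psi(VV^T/\rho-\Pi)\|\le1,\qquad \|V\|\le40\sqrt n,\qquad \|V\|_F^2\ge n\rho/4. \tag{4.2}$$

For a standard Gaussian pair, each of these seven conditions fails with probability at most $1/20$:

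- For the condition on $V^TV'$, use Markov's inequality and $\mathbb E\|V^TV'\|_F^2=p\rho^2$.
- For the first condition in (4.2), use Markov's inequality and Lemma 4.2, noting that $\beta/\rho\le c_0/\log^2n$.
- For the second, use Markov's inequality and (F3).
- For the third, use Chebyshev's inequality, since $\|V\|_F^2$ has mean $p\rho\ge n\rho/2$ and variance $2p\rho$.

Thus $\mathcal G$ has measure at least $1/2$. It is invariant under exchanging $V$ and $V'$. Moreover, (4.2) implies

$$\|Y[V]-VV^T/\rho\|\le2. \tag{4.3}$$

*Step 2: a sphere of good pairs.* Let $G_*,G_0,\dots,G_j$ be independent standard Gaussian elements of $\mathcal T^\rho$, and put

$$V(z)=\frac1{\sqrt2}\Big(G_*+\sum_{a=0}^jz_aG_a\Big),\qquad z\in\mathbb S^j.$$

For each fixed $z$, the pair $(V(z),V(-z))$ is standard Gaussian.

Choose a $(1/n)$-net $\mathcal Z=-\mathcal Z$ of $\mathbb S^j$ with $|\mathcal Z|\le2(3n)^{j+1}$, and let $t^2=2\log(4|\mathcal Z|)$. By (F2), with probability at least $3/4$, every pair $(V(\zeta),V(-\zeta))$ with $\zeta\in\mathcal Z$ is within Frobenius distance $t$ of $\mathcal G$. By Markov's inequality, with probability at least $3/4$, we have $\sum_{a=0}^j\|G_a\|_F^2\le4(j+1)n^2$. Fix an outcome with both properties.

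For each antipodal pair $\{\zeta,-\zeta\}\subset\mathcal Z$, choose $(V_\zeta,V_{-\zeta})\in\mathcal G$ within distance $t$ of $(V(\zeta),V(-\zeta))$. Then

$$\|\zeta-\zeta'\|\le4/n\ \Longrightarrow\ \|V_\zeta-V_{\zeta'}\|_F\le\delta:=2t+8\sqrt{j+1}=O(\sqrt{j\log n}). \tag{4.4}$$

Let $\phi_\zeta(z)$ be proportional to $\max\{0,\,2/n-\|z-\zeta\|\}$, normalized so that $\sum_\zeta\phi_\zeta(z)=1$. These functions are continuous, and $\phi_{-\zeta}(-z)=\phi_\zeta(z)$. Set

$$Y(z)=\sum_{\zeta\in\mathcal Z}\phi_\zeta(z)\,Y[V_\zeta]\in\mathcal V^\perp.$$

The map

$$z\longmapsto\Big(\big(Y(z)+Y(-z)\big)\cdot M_i\big(Y(z)-Y(-z)\big)\Big)_{i=1}^j$$

is odd and continuous. By (F4) it vanishes at some $z$. Put $Y_\pm=Y(\pm z)$. This gives (ii), and (4.3) gives (i).

*Step 3: the estimates.* Write $Y_\pm=P_\pm+E_\pm$, where

$$P_\pm=\sum_\zeta\phi_\zeta(z)V_{\pm\zeta}V_{\pm\zeta}^T/\rho\succeq0,\qquad \operatorname{tr}P_\pm\le1600n,\qquad \|E_\pm\|\le2.$$

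Any two points $\zeta,\zeta'$ with positive weight at $z$ satisfy the hypothesis of (4.4). For these,

$$\|V_\zeta^TV_{-\zeta'}\|_F\le\|V_{\zeta'}^TV_{-\zeta'}\|_F+\delta\|V_{-\zeta'}\|\le\sqrt{20n}\,\rho+40\sqrt n\,\delta.$$

Hence $P_+\cdot P_-=O(n+n\delta^2/\rho^2)$. The other three terms of $Y_+\cdot Y_-$ are $O(n)$. This proves (iv).

Fix $\zeta$ with positive weight at $z$. By (4.2) and (4.4),

$$\|P_+-V_\zeta V_\zeta^T/\rho\|_F\le80\sqrt n\,\delta/\rho,\qquad \|V_\zeta V_\zeta^T\|_F\ge\|V_\zeta\|_F^2/\sqrt\rho\ge n\sqrt\rho/4.$$

Therefore

$$\|Y_+\|_F\ge\frac n{4\sqrt\rho}-\frac{80\sqrt n\,\delta}\rho-2\sqrt n\ge\frac n{8\sqrt\rho},$$

because (4.1) gives $\delta^2=O(c_0n\rho)$ and $\rho\le c_0n$. The same bound holds for $Y_-$.

By (4.1), the bound in (iv) is $O(c_0n^2/\rho)$. For small $c_0$ we conclude that

$$\|Y_+-Y_-\|_F^2\ge\frac{2n^2}{64\rho}-O\Big(\frac{c_0n^2}\rho\Big)\ge\frac{n^2}{64\rho}.$$

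This is (iii). □

We now construct the adversary. A *state* is a quadruple $(\mathcal U,\mathcal W,X,S)$, where $\mathcal U,\mathcal W$ are subspaces of $\mathcal S^n$ and

$$\mathcal U\perp\mathcal W,\qquad X\perp\mathcal W,\qquad S\perp\mathcal U,\qquad X,S\succ0.$$

The adversary has committed $\mathcal U$ to the kernel of $\mathcal A$ and $\mathcal W$ to the range of $\mathcal A^*$. It remains free to put $X$ in the kernel or, alternatively, $S$ in the range. The matrices $X$ and $S$ belong to the adversary and are unrelated to the method's iterates.

**Lemma 4.3.** *Let $(\mathcal U,\mathcal W,X,S)$ be a state and let $g=X\cdot S$. There is $P\succ0$ such that applying $Z\mapsto PZP$ to $\mathcal U$ and $X$, and $Z\mapsto(n/g)P^{-1}ZP^{-1}$ to $\mathcal W$ and $S$, produces a state with*

$$I\perp\mathcal U+\mathcal W,\qquad \operatorname{tr}X=\operatorname{tr}S=X\cdot S=n. \tag{4.5}$$

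**Proof.** The set $\{Z\succ0:\ Z\perp\mathcal W,\ Z\cdot S=g\}$ is bounded and contains $X$. Let $\bar X$ maximize $\log\det Z$ over it. The optimality condition is $\bar X^{-1}\in\nu S+\mathcal W$ for some $\nu\in\mathbb R$. Taking the inner product with $\bar X$ gives $\nu=n/g$.

Thus $\bar S=(g/n)\bar X^{-1}$ lies in $S+\mathcal W$. It follows that $\bar S\perp\mathcal U$ and $X\cdot\bar S=g$. Take $P=\bar X^{-1/2}$. The two maps send $\bar X$ and $\bar S$, respectively, to $I$. They multiply every inner product between a matrix on the first side and a matrix on the second by $n/g$. This gives (4.5). □

**Lemma 4.4.** *Let $(\mathcal U,\mathcal W,X,S)$ be a state, and let $\rho$ be an integer with*

$$1\le\rho\le c_0n,\qquad(\dim\mathcal U+\dim\mathcal W+3q+4)\log^2n\le c_0n\rho.$$

*Consider any $q$ equations*

$$\mathcal E_iU+\mathcal F_iW=\tau R_i,\qquad i=1,\dots,q. \tag{4.6}$$

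*There is a state $(\mathcal U',\mathcal W',X',S')$ such that:*

(i) *$\mathcal U'\supset\mathcal U$ and $\mathcal W'\supset\mathcal W$, and the dimensions grow by at most $q$ and $1$, respectively;*

(ii) *each equation in (4.6) has a nonzero solution $(U_i,W_i,\tau_i)\in\mathcal U'\times\mathcal W'\times\mathbb R$;*

(iii) *$X'\succeq X$ and $S'\succeq S$;*

(iv) *$X'\cdot S'\le\Big(1+O\big(\sqrt{\rho/n}+\frac{q\log n}{n\rho}\big)\Big)X\cdot S$.*

**Proof.** The maps of Lemma 4.3 preserve the form of (4.6) and all four conclusions. We may therefore assume (4.5). Put $\theta=64\sqrt{\rho/n}\le1$.

*Step 1: the effect of one new constraint.* Define

$$T_i:\mathcal W^\perp\times\mathcal W\times\mathbb R\to\mathcal S^n,\qquad T_i(U,W,\tau)=\mathcal E_iU+\mathcal F_iW-\tau R_i.$$

The domain has dimension $N+1$, so we can choose $0\ne\xi_i\in\ker T_i$. For $B\in\mathcal S^n$, define a second solution $\xi_i'(B)$ as follows.

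- If $T_i$ is not onto, its kernel has dimension at least two. Let $\xi_i'(B)$ be a fixed element of the kernel that is independent of $\xi_i$.
- If $T_i$ is onto, choose a linear right inverse $T_i^+$, and let $\xi_i'(B)=(0,B,0)-T_i^+\mathcal F_iB$.

In both cases $\xi_i'(B)$ solves the $i$th equation and lies in $\mathcal W^\perp\times(\mathcal W+\mathbb RB)\times\mathbb R$. It is independent of $\xi_i$ whenever $B\notin\mathcal W$. Its first component is an affine function of $B$. So there are a matrix $Z_i$ and a linear map $M_i$ such that

$$\text{the first component of }\xi_i'(S+\theta I+Z)\text{ is }Z_i+M_iZ\quad\text{for all }Z\in\mathcal S^n. \tag{4.7}$$

*Step 2: the choice of the constraint.* Let $\mathcal V$ be spanned by $\mathcal U$, $\mathcal W$, $I$, $X$, $S$, the matrices $Z_i$, and the first components of the $\xi_i$. Its dimension is at most $\dim\mathcal U+\dim\mathcal W+2q+3$. Apply Proposition 4.1 to $\mathcal V$ and to the $q+1$ maps consisting of $M_1,\dots,M_q$ and the identity. Put

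$$D=\tfrac12(Y_+-Y_-),\qquad G=\tfrac12(Y_++Y_-).$$

Then $D,G\in\mathcal V^\perp$, and

$$G\cdot D=0,\qquad G\cdot M_iD=0\quad(i=1,\dots,q). \tag{4.8}$$

By Proposition 4.1(iii),

$$\lambda:=\frac{(1+\theta)\sqrt n}{\|D\|_F}\le32\sqrt{\rho/n}=\frac\theta2.$$

Define

$$B=S+\theta I-\lambda D,\qquad X'=X+\theta I+\lambda Y_+,\qquad S'=S+\theta I+\lambda Y_-=B+\lambda G.$$

Since $Y_\pm\succeq-2I$ and $2\lambda\le\theta$, conclusion (iii) holds. By construction, $X'\perp\mathcal W$, $B\perp\mathcal U$ and $S'\perp\mathcal U$. Also, (4.5) and (4.8) give

$$X'\cdot B=(1+\theta)^2n-\lambda^2(G+D)\cdot D=0.$$

*Step 3: the answers.* We have $\operatorname{tr}B=(1+\theta)n\ne0$, whereas every element of $\mathcal W$ is traceless. So $B\notin\mathcal W$, and $\xi_i$ and $\xi_i'(B)$ span a plane. Choose a nonzero $(U_i,W_i,\tau_i)$ in this plane with $U_i\cdot B=0$.

By (4.7), $U_i\in\mathcal V+\mathbb R\,M_iD$. Hence $U_i\cdot G=0$ by (4.8), and so $U_i\cdot S'=0$. Set

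$$\mathcal U'=\mathcal U+\operatorname{span}\{U_1,\dots,U_q\},\qquad \mathcal W'=\mathcal W+\mathbb RB.$$

Each $U_i$ is orthogonal to $\mathcal W$, $B$ and $S'$. Thus $(\mathcal U',\mathcal W',X',S')$ is a state satisfying (i) and (ii). Finally,

$$X'\cdot S'=(1+\theta)^2n+\lambda^2\,Y_+\cdot Y_-,$$

and (iv) follows from Proposition 4.1(iv) with $j=q+1$. □

We next iterate this lemma and account for $\Delta y$ and the residuals in (2.2). Call $\mathcal A:\mathcal S^n\to\mathbb R^m$ *normalized* if $\mathcal A\mathcal A^*=I$, that is, if the $A_i$ are orthonormal.

**Lemma 4.5.** *For suitable $c_1,c_2>0$, the following holds under (3.1). Consider any deterministic strategy that makes $k+1$ rounds of $q$ queries and receives no other information about $\mathcal A$. There are normalized operators $\mathcal A_1,\mathcal A_2$, a run whose answers are admissible for both, and matrices $X,S\succeq I$ such that $\mathcal A_1X=0$, $S\in\operatorname{range}\mathcal A_2^*$, and*

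$$X\cdot S\le\frac43\,n\exp\left(c_2(k+1)\frac{\sqrt{n+K\log^2n}}n\right). \tag{4.9}$$

**Proof.** Let $\rho=\lceil c_3K\log^2n/n\rceil$, where $c_3\ge10/c_0$ is fixed below. Once $c_3$ is fixed, take $c_1\le1/3$ so small that (3.1) implies $\rho\le c_0n$. This is possible because (3.1) also forces $n$ to be large.

The adversary maintains a state, initially $(\{0\},\{0\},I,I)$. It also maintains a subspace $\mathcal Y\subset\mathbb R^m$ and a linear isometry $\Phi$ of $\mathcal Y$ onto $\mathcal W$. Every answer it gives will be admissible for every normalized $\mathcal A$ with

$$\mathcal A\,\mathcal U=\{0\},\qquad \mathcal A^*|_{\mathcal Y}=\Phi. \tag{4.10}$$

It handles a round of queries $(\mathcal E_i,\mathcal F_i,R_i,R_{d,i},r_i)$ in three steps.

1. Enlarge $\mathcal Y$ by at most $q$ dimensions so that it contains all the $r_i$. Extend $\Phi$ by sending the new orthonormal basis vectors to orthonormal matrices orthogonal to $\mathcal U$, $\mathcal W$ and $X$. Add these matrices to $\mathcal W$. We still have a state.

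2. Apply Lemma 4.4 with the right-hand sides $R_i-\mathcal E_i\Phi r_i-\mathcal F_iR_{d,i}$, and pass to the new state. Extend $\mathcal Y$ and $\Phi$ so that $\Phi$ maps onto the new $\mathcal W$.

3. Scale each $(U_i,W_i,\tau_i)$ so that $\tau_i\in\{0,1\}$, and return $\tau_i$ together with
$$\Delta X=\tau_i\Phi r_i+U_i,\qquad \Delta S=\tau_iR_{d,i}+W_i,\qquad \Delta y=-\Phi^{-1}W_i.$$

These answers are nonzero. Substitution shows that they satisfy (2.2) whenever (4.10) holds. Later rounds only add to the conditions in (4.10), so earlier answers stay admissible.

At all times $\dim\mathcal U\le K$ and $\dim\mathcal W\le(k+1)(q+1)\le2K$. Since $3K\le m\le N/2$, all the extensions are possible. Since $\dim\mathcal U+\dim\mathcal W+3q+4\le10K$, the hypothesis of Lemma 4.4 holds in every round.

At the end we have $X,S\succeq I$, and

$$\log\frac{X\cdot S}n\le O\Big((k+1)\sqrt{\rho/n}\Big)+O\Big(\frac{K\log n}{n\rho}\Big).$$

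The second term is $O(1/c_3)$. Choose $c_3$ so that it is at most $\log(4/3)$. Since $\rho\le1+c_3K\log^2n/n$, we obtain (4.9).

It remains to complete the operators. We have $\dim\mathcal W+1\le m\le N-\dim\mathcal U-1$. So there is an $m$-dimensional subspace that contains $\mathcal W$ and is orthogonal to $\mathcal U+\mathbb RX$. There is another that contains $\mathcal W+\mathbb RS$ and is orthogonal to $\mathcal U$. Let $\mathcal A_1^*$ and $\mathcal A_2^*$ be isometries of $\mathbb R^m$ onto these two subspaces that extend $\Phi$. Both operators satisfy (4.10). □

We can now prove the key result.

**Proof of Theorem 3.1.** Given a $(k,q)$-method, obtain its input $b=\mathcal AI$ in a preliminary round, as explained in Section 2. This gives a strategy with $k+1$ rounds and no other information about $\mathcal A$.

Let

$$JZ=Z-\frac2n(\operatorname{tr}Z)I.$$

This is an orthogonal involution of $\mathcal S^n$, so $\mathcal A$ is normalized exactly when $\hat{\mathcal A}=\mathcal AJ$ is. In the unknowns $(J\Delta X,J\Delta S,\Delta y,\tau)$, system (2.2) is the query $(\mathcal EJ,\mathcal FJ,R,JR_d,r)$ for $\hat{\mathcal A}$.

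Apply Lemma 4.5 to the translated strategy, obtaining $\hat{\mathcal A}_1,\hat{\mathcal A}_2,X,S$. The operators $\mathcal A_l=\hat{\mathcal A}_lJ$, $l=1,2$, define two instances in $\mathcal C(n,m)$ with a common run. The preliminary round shows that they have the same $b$. Moreover,

$$\mathcal A_1JX=0,\qquad JS\in\operatorname{range}\mathcal A_2^*.$$

Put $u=(2/n)\operatorname{tr}X-1$ and $w=(2/n)\operatorname{tr}S-1$. Both are at least $1$. The matrix

$$I+\frac{JX}u=\frac{X-I}u\succeq0$$

is primal feasible for the first instance, with objective value $n/2-n/(2u)$. The matrix

$$I+\frac{JS}w=\frac{S-I}w\succeq0$$

is a feasible dual slack for the second instance, with objective value $n/2+n/(2w)$.

From $(X-I)\cdot(S-I)\ge0$ we get $\operatorname{tr}X+\operatorname{tr}S\le X\cdot S+n$, that is, $u+w\le2(X\cdot S)/n$. The second optimal value therefore exceeds the first by at least

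$$\frac n2\Big(\frac1u+\frac1w\Big)\ge\frac{2n}{u+w}\ge\frac{n^2}{X\cdot S}.$$

Together with (4.9), this is (3.2). □

## 5. Other results

Because the systems in a round may be unrelated, Theorem 3.1 also covers a limited amount of randomness.

**Proposition 5.1.** *Suppose that an algorithm runs one of $s$ fixed $(k,q)$-methods, chosen uniformly at random, and that on each instance in $\mathcal C(n,m)$ more than half of these methods succeed. Then $k+1$ satisfies the lower bound (3.4) with $qs$ in place of $q$.*

**Proof.** Running the $s$ methods side by side is a $(k,qs)$-method. If (3.1) holds for it, Theorem 3.1 gives two instances and a common run. Some one of the $s$ methods succeeds on both, and it returns the same triple for both. The proof of Theorem 3.2 now applies unchanged. □

The next result shows where noncommutativity enters. With $\rho=1$, Proposition 4.1 gives $\|Y_+-Y_-\|_F\ge n/8$ in the presence of order $n/\log^2n$ quadratic equations. For diagonal matrices, which correspond to linear programming, this fails as soon as $j/\log n\to\infty$.

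**Proposition 5.2.** *For every $j\ge1$ there are linear maps $M_1,\dots,M_j$ with the following property. Any traceless diagonal matrices $Y_\pm$ that satisfy (i) and (ii) of Proposition 4.1 also satisfy*

$$\|Y_+-Y_-\|_F^2\le32n+128\,n^2\sqrt{(\log n)/j}.$$

**Proof.** Put $\epsilon=2\sqrt{(\log n)/j}$. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_n\in\{\pm j^{-1/2}\}^j$ with $|v_l^Tv_{l'}|\le\epsilon$ for $l\ne l'$. Let $M_i$ multiply the $l$th diagonal entry of a matrix by the $i$th coordinate of $v_l$, and set the other entries to zero.

Let $x$ and $y$ be the diagonals of $Y_+-Y_-$ and $Y_++Y_-$. Since $Y_\pm\succeq-2I$ are traceless, $\|x\|_1\le8n$ and $\|y\|_1\le8n$. Also, $y_l\ge|x_l|-4$ for every $l$.

Condition (ii) reads $\sum_lx_ly_lv_l=0$. Take the inner product with $v_l$, where $|x_l|=\|x\|_\infty$. This gives

$$\|x\|_\infty\big(\|x\|_\infty-4\big)\le|x_ly_l|\le\epsilon\|x\|_\infty\|y\|_1.$$

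Hence $\|x\|_\infty\le4+8n\epsilon$. The claim follows from $\|x\|^2\le\|x\|_1\|x\|_\infty$. □

## 6. Concluding remarks

Our bounds count rounds of Newton systems, not arithmetic operations. They apply to methods whose decisions depend on the constraints only through the solutions of those systems, which includes the standard primal-dual path-following methods. They do not apply to a method that inspects the entries of the data or of a projection matrix at no charge.

For this reason there is no conflict with the linear programming algorithm of Jiang, Kyng and Zöcklein [9], which takes few iterations but works with the whole projection matrix. Nor is there a conflict with the $\tilde O(\sqrt m)$-iteration methods of Lee and Sidford [12] and Song and Zhang [24], which compute weights from the constraints directly or through random sketches.

The adversary is adaptive, and Proposition 5.1 is all that we prove for randomized methods. We have also not shown that the second term of (3.4) is sharp, and we do not know whether its logarithmic factor is needed. The exact number of rounds is determined here only in the ranges of Corollary 3.1(a) and (b), and where (3.4) otherwise meets (3.3).
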